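# The Cost of Positive Definiteness in Regularized Regression with Zonal Translation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ran, Sheng and Wang studied regularized regression with zonal translation networks whose activation has positive Gegenbauer coefficients and whose nodes form a Marcinkiewicz–Zygmund inequality setting (MZIS). We ask how many nodes are needed when the input distribution is arbitrary. We work on $S^q$, $q\ge2$, with coefficients of size $(1+l)^{-r}$, where $s=r/q>1$, and with MZIS whose cardinality $N$ has the least possible order for their degree. Under a fixed, sufficiently large bound on the network norm, the smallest uniform error on the unit ball of $H^r$, over all such activations and nodes, has the exact order $N^{-2s^2/(2s+1)}$. This lies strictly between the classical order $N^{-s+1/2}$ and the Kolmogorov width $N^{-s}$. It is attained by an explicit activation with partly random nodes. If the coefficients may change sign, the order $N^{-s}\log^{3/2}N$ is attainable. For $m$ samples and the standard regularization parameter, $O(m^{1/(2s)})$ nodes give the minimax learning rate under every marginal. No positive activation in the class does so with fewer, up to a power of $\log m$.

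**Keywords:** regularized regression; zonal translation network; Marcinkiewicz–Zygmund inequality; Rudin–Shapiro polynomial; lower bound

**MSC:** 41A25; 41A46; 62G08

## 1. Introduction

A network with fixed nodes is a finite dimensional kernel machine, and its cost is governed by the number of nodes. In this paper we study how small that number can be for zonal translation networks on the unit sphere.

Let $S=S^q\subset\mathbb R^{q+1}$, and let $z=\{(X_i,Y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $S\times[-M,M]$. The regression function $f_\rho(x)=\mathbb E(Y\mid X=x)$ is to be estimated by a network
$$g(x)=c_0+\sum_{k=1}^Nc_k\mu_k\phi(x_k\cdot x),\qquad \|g\|_\Omega^2=c_0^2+\sum_{k=1}^N\mu_kc_k^2. \tag{1}$$
The nodes $\Omega=\{x_k\}$ and the weights $\mu_k$ come from a quadrature rule and do not depend on the data.

Ran, Sheng and Wang [1] analysed least squares with the penalty $\|g\|_\Omega^2$. They assume that $\phi$ is continuous with positive Gegenbauer coefficients and that $\Omega$ is an MZIS of degree $m$. They assume nothing about the marginal of $\rho$. Their bound involves a $K$-functional whose decay is taken as a hypothesis. When that functional is $O(\sqrt\lambda)$, the bound gives the rate $m^{-1/6}$. Since the marginal is arbitrary, the hypothesis is a question about *uniform* approximation by networks of bounded norm (Proposition 3.1).

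Approximation by zonal networks with prescribed nodes was developed by Mhaskar, Narcowich and Ward [2,3]. Direct and inverse theorems, with smoothness and error measured in the same $L^p$, are in [4]. Sharp $L^2$ results for ReLU$^k$ activations are in [5,6], and regression with spherical designs is treated in [7]. For random features, the best feature counts in [8,9] use a sampling law adapted to the marginal. Quadrature bounds valid for arbitrary data are given in [10], in terms of the best approximation of a single feature from the space on which the rule is exact.

Suppose the coefficients of $\phi$ have size $(1+l)^{-r}$. Then the network of infinite width is the Sobolev space $H^r$. With $s=r/q$, quadrature arguments approximate its unit ball uniformly with error $N^{-s+1/2}$. The Kolmogorov width is smaller, of order $N^{-s}$. This gap goes back to Kashin [11]; see [12] for the sphere and [13] for kernel spaces. We know of no earlier result that locates positive definite translation networks within it.

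The paper makes two contributions, both for $q\ge2$, $r>q$, coefficients of the above size, and MZIS of degree $n$ with $N\sim n^q$ nodes. The first is the following comparison, in which the network norm is bounded by a large constant.

| Activation | Uniform error on the ball of $H^r$ with the best nodes |
|---|---|
| coefficients exactly $(1+l)^{-r}$ | $\sim N^{-s+1/2}$ (standard) |
| best with positive coefficients | $\sim N^{-2s^2/(2s+1)}$ |
| best with coefficients of either sign | between $cN^{-s}$ and $CN^{-s}\log^{3/2}N$ |

Thus the classical order can be improved by a power of $N$ within the hypotheses of [1], while the positivity assumed there costs a further power. The second contribution concerns learning with the standard regularization parameter. For the best positive activation, $N\sim m^{1/(2s)}$ nodes suffice for the minimax rate under all marginals, and this number is necessary up to logarithms.

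Several tools are borrowed. Rudin–Shapiro signs were used to build bounded polynomials on spheres by Bourgain [14]. Spreading a signal by a convolution before sampling it is an idea from compressed sensing [15]. Lemma 4.4 adapts the use of Maurey's method in [16,17]. The duality in Lemma 4.5 is standard (see [18]), and the sample error is handled as in [19–21].

Section 2 states the approximation results and Section 3 the learning results. Section 4 contains the lemmas and Section 5 the proofs. The letters $c,C$ denote positive constants that depend only on fixed parameters, and $a\sim b$ means $ca\le b\le Ca$.

## 2. Approximation Properties of the Translation Network on the Unit Sphere

Throughout, $q\ge2$ and $r>q$. Let $\sigma$ be the normalized surface measure, with norms $\|\cdot\|_p$ and inner product $\langle\cdot,\cdot\rangle$. We write $d(x,y)$ for the geodesic distance, $\mathcal B(x,\theta)$ for the cap of radius $\theta$, and $\|\nu\|$ for the total variation of a measure $\nu$. The spherical polynomials of degree at most $n$ form the space $\Pi_n$.

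The projection $P_l$ onto the harmonics of degree $l$ has kernel $Z_l(x\cdot y)$. Here $|Z_l|\le Z_l(1)=d_l$, and $d_l$ is a polynomial in $l$ of degree $q-1$. Put
$$\Lambda=\sum_l(1+l)P_l,\qquad \|f\|_{H^r}=\|\Lambda^rf\|_2,\qquad \phi*\nu(x)=\int\phi(x\cdot y)\,d\nu(y).$$

### 2.1. The Setting

**Definition 2.1.** A function $\phi=\sum_la_lZ_l$ is an *activation of order $r$* if
$$0<\underline a\le|a_l|(1+l)^r\le\overline a\qquad(l\ge0).$$
It is *positive* if all $a_l>0$.

Since $r>q$, such a $\phi$ is continuous. A positive activation therefore satisfies the hypotheses of [1]. We write $\phi^{-1}=\sum_la_l^{-1}P_l$.

**Definition 2.2.** A finite set $\Omega=\{x_k\}$ with weights $\mu_k>0$ is an *MZIS of degree $n$* if $\mu=\sum_k\mu_k\delta_{x_k}$ integrates $\Pi_{3n}$ exactly. It is an *$(n,A)$-MZIS* if moreover $|\Omega|\le An^q$.

Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Exactness gives $\|p\|_\mu=\|p\|_2$ on $\Pi_n$, so $|\Omega|\ge cn^q$. It also implies (see [22,23])
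$$\mu(\mathcal B(x,1/n))\le Cn^{-q},\qquad \|p\|_\mu^2\le C(L/n)^q\|p\|_2^2\quad(p\in\Pi_L,\ L\ge n). \tag{2}$$
So this is Definition 2.1 of [1] with exponent $2$, the polynomial spaces there being read as $\Pi_n$.

Let $H_\Omega$ be the space of networks (1). The coefficients of a network are unique. Indeed, if $g=0$, then $\sum c_k\mu_k\delta_{x_k}$ annihilates all nonconstant harmonics, so it is a multiple of $\sigma$ and hence zero. For $0<B\le\infty$ define
$$E_B(\phi,\Omega)=\sup_{\|f\|_{H^r}\le1}\ \inf_{g\in H_\Omega,\ \|g\|_\Omega\le B}\|f-g\|_\infty .$$
The following standard bounds are included for comparison.

**Proposition 2.1.** *Let $\phi$ have order $r$, let $\Omega$ be an $(n,A)$-MZIS, and let $1/\underline a\le B\le\infty$. Then*
$$cn^{-r}\le E_B(\phi,\Omega)\le Cn^{-r+q/2}.$$
*For $\phi_0=\sum_l(1+l)^{-r}Z_l$ one has $E_\infty(\phi_0,\Omega)\ge cn^{-r+q/2}$.*

**Proof.** See Section 5.

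### 2.2. The Lower Bound

**Theorem 2.1.** *Let $\phi$ be a positive activation of order $r$ and let $\Omega$ be an $(n,A)$-MZIS. For every finite $B\ge1$,*
$$E_B(\phi,\Omega)\ge cB^{-2r}\,n^{-\frac{2r^2}{2r+q}}, \tag{3}$$
*where $c$ depends only on $q,r,\underline a,\overline a,A$. The same holds for any nodes and positive weights satisfying $|\Omega|\le An^q$ and $\sup_x\mu(\mathcal B(x,1/n))\le An^{-q}$.*

For separated nodes a power is lost even without a bound on the norm.

**Corollary 2.1.** *Let $\phi$ be a positive activation of order $r$, and let the nodes have mutual distances at least $\tau/n$, with $\tau\in(0,1]$ fixed. Then*
$$E_\infty(\phi,\Omega)\ge cn^{-r+\frac{rq}{(2r+q)(2r+1)}}.$$

**Proof.** Both statements are proved in Section 5.

### 2.3. An Extremal Activation

The Rudin–Shapiro polynomials are defined by $\mathsf r_0=\mathsf s_0=1$ and
$$\mathsf r_{k+1}=\mathsf r_k+z^{2^k}\mathsf s_k,\qquad \mathsf s_{k+1}=\mathsf r_k-z^{2^k}\mathsf s_k.$$
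The $2^k$ coefficients of $\mathsf r_k$ are $\pm1$. By the parallelogram law and the maximum principle, $|\mathsf r_k(z)|\le2^{(k+1)/2}$ for $|z|\le1$.

Define signs $w_l=\pm1$ by $w_l=1$ for $l<2^q$ and
$$\sum_{2^k\le l<2^{k+1}}w_lz^l=z^{2^k}\,\mathsf r_{k-q}(z^{2^q})\prod_{i=0}^{q-1}(1-z^{2^i}),\qquad k\ge q. \tag{4}$$
Put
$$\phi_+=\sum_l\frac{1+w_l/2}{(1+l)^r}Z_l,\qquad \phi_\pm=\sum_l\frac{w_l}{(1+l)^r}Z_l.$$
Both have order $r$, and $\phi_+$ is positive.

**Theorem 2.2.** *There are constants $A_0,B_0,C$, depending only on $q$ and $r$, such that for every $n\ge1$ some $(n,A_0)$-MZIS $\Omega_n^*$ satisfies*
$$E_{B_0}(\phi_+,\Omega_n^*)\le Cn^{-\frac{2r^2}{2r+q}},\qquad E_{B_0}(\phi_\pm,\Omega_n^*)\le Cn^{-r}\log^{3/2}(2n).$$

**Proof.** See Section 5.

Since $N\sim n^q$, Proposition 2.1 and Theorems 2.1 and 2.2 give the table in Section 1.

## 3. Convergence Rate of the Regularized Regression

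### 3.1. Learning Framework

Fix $M\ge\sup\{\|f\|_\infty:\|f\|_{H^r}\le1\}$. Let $\mathcal P$ consist of all distributions $\rho$ on $S\times[-M,M]$ with $\|f_\rho\|_{H^r}\le1$. The marginal $\rho_X$ is arbitrary, and $\|\cdot\|_\rho$ denotes the norm of $L^2(\rho_X)$. The estimator of [1] is
$$f_{z,\lambda}=\arg\min_{g\in H_\Omega}\Big(\frac1m\sum_{i=1}^m(Y_i-g(X_i))^2+\frac\lambda2\|g\|_\Omega^2\Big).$$
Its population version $f_\lambda$ minimizes $\|g-f_\rho\|_\rho^2+\frac\lambda2\|g\|_\Omega^2$. We take $m\ge2$ and the standard parameter
$$\lambda=m^{-\frac{2r}{2r+q}}. \tag{5}$$
Then $\sqrt\lambda$ is the classical minimax rate for $H^r$ (see [19]).

### 3.2. Error Decomposition

As in [1],
$$\|f_{z,\lambda}-f_\rho\|_\rho\le\|f_{z,\lambda}-f_\lambda\|_\rho+D(\rho,\lambda), \tag{6}$$
where
$$D(\rho,\lambda)=\min_{g\in H_\Omega}\Big(\|g-f_\rho\|_\rho+\sqrt{\lambda/2}\,\|g\|_\Omega\Big).$$
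Put $D^*(\lambda)=\sup_{\rho\in\mathcal P}D(\rho,\lambda)$.

**Proposition 3.1.** *For $0<B<\infty$ one has $D^*(\lambda)\le E_B+B\sqrt{\lambda/2}$. Conversely, if $D^*(\lambda)\le B\sqrt{\lambda/2}$, then $E_B\le D^*(\lambda)$.*

**Proof.** See Section 5.

### 3.3. The Convergence Rate and the Number of Nodes

**Theorem 3.1.** *Assume (5). Let $\phi$ have order $r$, and let $\Omega$ be an $(n,A)$-MZIS with $D^*(\lambda)\le C_*\sqrt\lambda$. Then for every $\rho\in\mathcal P$ and $\delta\in(0,1)$, with confidence $1-\delta$,*
$$\|f_{z,\lambda}-f_\rho\|_\rho\le Cm^{-\frac r{2r+q}}\log^3\frac4\delta .$$
*For $\Omega=\Omega_n^*$ the hypothesis holds, with $C_*=C_*(q,r)$, in each of these cases:*

*(i) $\phi=\phi_+$ and $n\ge m^{1/(2r)}$;*

*(ii) $\phi=\phi_\pm$ and $n\ge m^{1/(2r+q)}(\log 2m)^{3/(2r)}$.*

**Theorem 3.2.** *Assume (5). Let $\phi$ be any positive activation of order $r$, let $\Omega$ be any $(n,A)$-MZIS, and fix $C_*\ge1$.*

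*(i) If $D^*(\lambda)\le C_*\sqrt\lambda$, then $n\ge cm^{1/(2r)}$.*

*(ii) If for every $\rho\in\mathcal P$ the bound $\|f_{z,\lambda}-f_\rho\|_\rho\le C_*m^{-r/(2r+q)}$ holds with probability at least $1/2$, then $n\ge cm^{1/(2r)}(\log m)^{-2}$.*

**Proof.** Both theorems are proved in Section 5.

### 3.4. Conclusion and Discussion

(1) For the best positive activation of order $r$, the decay hypothesis (25) of [1] with $\beta=1/2$ holds uniformly on $\mathcal P$, at the parameter (5), with $N\sim m^{q/(2r)}$ nodes. No smaller order is possible. The algorithm in [1] uses degree $m$, hence at least $cm^q$ nodes.

(2) On $S^2$ with $r=3$, the three approximation orders are $N^{-1}$, $N^{-9/8}$ and, up to logarithms, $N^{-3/2}$. The three activations generate the same space $H^3$ at infinite width, so the size of the spectrum does not determine the order.

(3) Random nodes are suggested in [1]. Half of the nodes of $\Omega_n^*$ are random, and we do not claim Theorem 2.2 for every MZIS.

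(4) The constants depend on the dimension, and the targets have the same order $r$ as the activation. We do not determine the best order of $E_\infty$ for positive activations, or whether the logarithms in Theorems 2.2 and 3.2(ii) are needed. The proof of Theorem 2.1 does not cover the circle.

## 4. Some Lemmas

**Lemma 4.1** ([22, Section 2.6]). *Let $\Gamma\in C^\infty[0,\infty)$ be supported in $[0,2]$ and constant near $0$. For integers $L\ge1$ and $i=0,1$,*
$$\Big|\frac{d^i}{d\theta^i}\sum_l\Gamma(l/L)Z_l(\cos\theta)\Big|\le CL^{q+i}(1+L\theta)^{-q-1},\qquad0\le\theta\le\pi.$$
*The constant depends only on $q$ and on bounds for finitely many derivatives of $\Gamma$.*

Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Put
$$\chi_0=\chi,\qquad \chi_j(l)=\chi(2^{-j}l)-\chi(2^{1-j}l),\qquad Q_j=\sum_l\chi_j(l)P_l.$$
Then $\sum_j\chi_j=1$ and $\frac12\le\sum_j\chi_j^2\le1$.

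We need two families of bumps. For real $L\ge1$, let $\kappa_L(t)$ be the multiple of $\chi(8L^2(1-t))$ with $\int\kappa_L(e\cdot x)\,d\sigma(x)=1$. Let $u_L$ be $\kappa_{C_1L}-\kappa_L$ normalized in $L^2$, where $C_1=C_1(q)$ is so large that $\|\kappa_{C_1L}\|_2\ge2\|\kappa_L\|_2$.

As functions of $x$, both are supported in $\mathcal B(e,1/L)$, and $u_L$ has mean zero. Their $k$-th derivatives are $O(L^{q+k})$ and $O(L^{q/2+k})$, respectively. For an integer $k>r/2$ and $j\ge1$, Lemma 4.1 and Young's inequality give
$$\|\Lambda^rQ_jb\|_p\le C2^{jr}\min\{\|b\|_p,\ 2^{-2kj}\|\Delta^kb\|_p\},$$
where $\Delta$ is the Laplace–Beltrami operator. Summing over $j$, we get
$$\|\Lambda^r\kappa_L\|_1\le CL^r,\qquad\|\Lambda^ru_L\|_1\le CL^{r-q/2},\qquad\|\Lambda^ru_L\|_2\le CL^r. \tag{7}$$

The signs $w_l$ reduce the height $L^q$ in Lemma 4.1 to its square root.

**Lemma 4.2.** *If $\Gamma$ is smooth and supported in $[1/2,2]$, and $L=2^j$, then*
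$$\Big\|\sum_lw_l\Gamma(l/L)Z_l\Big\|_\infty\le CL^{q/2},$$
*with $C$ as in Lemma 4.1.*

**Proof.** We may assume $j>q$. Laplace's formula for Gegenbauer polynomials reads
$$Z_l(\cos\theta)=c_qd_l\int_0^\pi\zeta^l\sin^{q-2}\varphi\,d\varphi,\qquad\zeta=\cos\theta+i\sin\theta\cos\varphi.$$
Write $\Gamma(l/L)d_l=L^{q-1}G(l/L)$. The function $G$ is supported in $[1/2,2]$ and has derivatives bounded uniformly in $L$. Hence
$$G(x)=\int_{\mathbb R}\widehat G(y)e^{ixy}dy,\qquad \int|\widehat G(y)|(1+|y|)^{q-1}dy\le C.$$
With $F(z)=\sum_{L/2\le l<2L}w_lz^l$, the sum in question equals
$$c_qL^{q-1}\int_{\mathbb R}\widehat G(y)\int_0^\pi F(e^{iy/L}\zeta)\sin^{q-2}\varphi\,d\varphi\,dy.$$

By (4), $|F(z)|\le CL^{1/2}|z|^{L/2}|1-z^2|^{q-1}$ for $|z|\le1$. Next,
$$|1-e^{2iy/L}\zeta^2|\le4\sin\theta+2|y|/L\le4L^{-1/2}(1+\sqrt L\sin\theta)(1+|y|).$$
Finally, $|\zeta|^2=1-\sin^2\theta\sin^2\varphi$ gives
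$$\int_0^\pi|\zeta|^{L/2}\sin^{q-2}\varphi\,d\varphi\le C(1+\sqrt L\sin\theta)^{-(q-1)}.$$
Together these bound the sum by $CL^{q-1}L^{1/2}L^{-(q-1)/2}=CL^{q/2}$. ∎

The next inequality, of Nash type, produces the exponent in Theorem 2.2.

**Lemma 4.3.** *Let $\|\nu\|\le1$ and $h=\phi_+*\nu$. Suppose $h=e+b$ with $e,b\in L^2$ and $\|b\|_1\le\delta$. Then*
$$\|h\|_2\le C\|e\|_2+C\delta^{\frac{2r}{2r+q}}.$$

**Proof.** The operator $W=\sum_lw_lP_l$ is self-adjoint, and $W^2=I$. With $v=\Lambda^{-r}\nu$ we have $h=v+\frac12Wv$, so
$$Wv=2(h-v),\qquad Wh=2h-\tfrac32v. \tag{8}$$
A subscript $j$ denotes the application of $Q_j$, and $L=2^j$. Note that $\|h_j\|_2\sim\|v_j\|_2$.

Apply Lemma 4.2 to the kernels $\sum_lw_l\chi_j(l)^2(1+l)^{-a}Z_l$ with $a=2r,r,0$; the case $j=0$ is trivial. This gives
$$|\langle Wv_j,v_j\rangle|\le CL^{q/2-2r},\quad|\langle Wv_j,b_j\rangle|\le CL^{q/2-r}\delta,\quad|\langle Wb_j,b_j\rangle|\le CL^{q/2}\delta^2.$$

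If $L^{-r}\le\delta$, the first identity in (8) yields
$$\|v_j\|_2^2=2\langle Wv_j,e_j+b_j-v_j\rangle\le2\|v_j\|_2\|e_j\|_2+CL^{q/2-r}\delta.$$

If $L^{-r}>\delta$, the second identity yields $\|h_j\|_2^2=\langle Wh_j,2h_j-\frac32v_j\rangle$. Replacing $h_j$ by $b_j=h_j-e_j$ on the right changes it by at most $C\|e_j\|_2(\|h_j\|_2+\|e_j\|_2)$. The resulting expression is at most $CL^{q/2-r}\delta$.

In both cases $\|h_j\|_2^2\le C\|e_j\|_2^2+CL^{q/2-r}\delta$. Lemma 4.1 also gives $\|b_j\|_2\le CL^{q/2}\delta$. Therefore
$$\|h\|_2^2\le C\|e\|_2^2+C\sum_j\min\{2^{jq}\delta^2,\ 2^{j(q/2-r)}\delta\}.$$
The two geometric sequences cross at $2^{j(r+q/2)}=1/\delta$, so the sum is at most $C\delta^{4r/(2r+q)}$. ∎

**Lemma 4.4.** *Let $x_1',\dots,x_N'$, $N\ge2$, be independent random points whose laws have average $\sigma$. Let $\sigma_*$ be their empirical measure and $\|\cdot\|_*$ the norm of $L^2(\sigma_*)$. Let $\mathcal F$ be a fixed set of at most $N^a$ measurable functions bounded by $1$ in absolute value. With probability at least $1-1/N$, every $F$ in the convex hull of $\mathcal F$ satisfies*
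$$\|F\|_2^2\le96\|F\|_*^2+C_aN^{-1}\log^3N.$$

**Proof.** For a fixed set $E$, independence gives $\mathbb Ee^{-N\sigma_*(E)}\le e^{-N\sigma(E)/2}$. By Markov's inequality, $\sigma(E)\le2\sigma_*(E)+2x/N$ outside an event of probability $e^{-x}$.

Let $t$ run through $1,\frac12,\dots,2^{-I}$, where $I$ is least with $2^{-I}\le N^{-1/2}$. Put $m_t=\lceil2t^{-2}\log4N\rceil$. Let $\mathcal G_t$ be the set of averages of $m_t$ elements of $\mathcal F$, with repetition, so that $|\mathcal G_t|\le N^{am_t}$. Take $x=(am_t+2)\log N$. By a union bound, with probability at least $1-1/N$,
$$\sigma(|G|>2t)\le2\sigma_*(|G|>2t)+\frac{C_a\log^2N}{Nt^2}\qquad\text{for all }t\text{ and all }G\in\mathcal G_t.$$

Fix such points, and fix $F$ and $t$. Draw $m_t$ elements of $\mathcal F$ independently according to the convex weights of $F$, and let $G$ be their average. By Hoeffding's inequality, $|G(x)-F(x)|>t$ has probability at most $1/(2N)$ for each $x$. So some $G\in\mathcal G_t$ has $(\sigma+\sigma_*)(|F-G|>t)\le1/N$. It follows that
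$$\sigma(|F|>3t)\le2\sigma_*(|F|>t)+\frac{C_a\log^2N}{Nt^2}.$$
Multiply by $t^2$, sum over $t$, and use the pointwise inequalities
$$F^2\le36\sum_tt^2\mathbf 1_{|F|>3t}+\frac9N,\qquad\sum_tt^2\mathbf 1_{|F|>t}\le\frac43F^2.\qquad∎$$

**Lemma 4.5.** *Let $\phi$ have order $r$. If $\|\phi*\nu\|_2\le B\|\phi*\nu\|_\mu+\varepsilon$ whenever $\|\nu\|\le1$, then $E_{B/\underline a}(\phi,\Omega)\le\varepsilon/\underline a$.*

**Proof.** Let $\|u\|_2\le1$. By the Hahn–Banach theorem, the uniform distance from $\phi*u$ to the networks with $c_0=0$ and norm at most $B$ equals
$$\sup_{\|\nu\|\le1}\big(\langle u,\phi*\nu\rangle-B\|\phi*\nu\|_\mu\big)\le\varepsilon.$$
Every $f$ in the unit ball of $H^r$ has the form $\underline a^{-1}\phi*u$ with such a $u$. ∎

For the sample error put $t=\lambda/2$, and let $K_x\in H_\Omega$ represent evaluation at $x$. Its coefficients are $c_0=1$ and $c_k=\phi(x_k\cdot x)$, so $\|K_x\|_\Omega\le C$. Let $\Sigma=\mathbb E\,K_X\otimes K_X$, let $\widehat\Sigma$ be its empirical version, and put $\Sigma_t=\Sigma+tI$.

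**Lemma 4.6.** *Let $\phi$ have order $r$ and let $\Omega$ be an $(n,A)$-MZIS.*

*(i) For $1\le L\le n$, the tail $\phi^{>L}=\sum_{l>L}a_lZ_l$ satisfies, for all $x$,*
$$\|\phi^{>L}(x\cdot{})\|_2+\|\phi^{>L}(x\cdot{})\|_\mu\le CL^{q/2-r}.$$

*(ii) Under (5), $\mathbb E\|\Sigma_t^{-1/2}K_X\|_\Omega^2\le Cmt$ for every marginal.*

*(iii) Let $\beta$ and $\gamma$ be the norms (Hilbert–Schmidt for $\beta$) of the centered sample means of $(\Sigma_t^{-1/2}K_X)\otimes K_X$ and $(Y-f_\lambda(X))\Sigma_t^{-1/2}K_X$, respectively. Then*
$$\|f_{z,\lambda}-f_\lambda\|_\rho\le(2+\beta^2/t)\gamma.$$

**Proof.** (i) The block $2^iL<l\le2^{i+1}L$ has $L^2(\sigma)$ norm at most $C(2^iL)^{q/2-r}$. By (2), its $L^2(\mu)$ norm is larger by a factor of at most $C2^{iq/2}$. Sum over $i$, using $r>q$.

(ii) The expectation equals $\operatorname{tr}(\Sigma\Sigma_t^{-1})$. Let $L=\lceil t^{-1/(2r)}\rceil$, so that $L^q\sim mt$. If $L>n$, the trace is at most $|\Omega|+1\le CL^q$.

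If $L\le n$, consider the networks with $c_k=p(x_k)$ for some $p\in\Pi_L$ and with arbitrary $c_0$. They form a subspace of dimension at most $CL^q$. By (i), each $K_x$ is within $CL^{q/2-r}$ of it. Taking the trace over this subspace and its orthogonal complement gives the bound $CL^q+Ct^{-1}L^{q-2r}\le CL^q$.

(iii) Let $g=f_{z,\lambda}-f_\lambda$. The normal equations show that $(\widehat\Sigma+tI)g$ is the centered sample mean of $(Y-f_\lambda(X))K_X$. Put $a=\|\Sigma_t^{1/2}g\|_\Omega$ and $b=\langle(\widehat\Sigma+tI)g,g\rangle_\Omega$. Then $t\|g\|_\Omega^2\le b\le\gamma a$, and
$$a^2\le b+\beta a\|g\|_\Omega\le b+\frac{a^2}2+\frac{\beta^2b}{2t}.$$
Hence $\|g\|_\rho\le a\le(2+\beta^2/t)\gamma$. ∎

**Lemma 4.7** ([21, Lemma 2]). *Let $\xi_1,\dots,\xi_m$ be independent copies of a Hilbert space valued variable $\xi$ with $\|\xi\|\le\widetilde M$. With confidence $1-\delta$,*
$$\Big\|\frac1m\sum_i\xi_i-\mathbb E\xi\Big\|\le\frac{2\widetilde M\log(2/\delta)}m+\sqrt{\frac{2\,\mathbb E\|\xi\|^2\log(2/\delta)}m}.$$

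## 5. Proofs of the Theorems and Propositions

**Proof of Proposition 2.1.** For $\|\nu\|\le1$ write $\phi*\nu=p+\phi^{>n}*\nu$ with $p\in\Pi_n$. Since $\|p\|_2=\|p\|_\mu$, Lemma 4.6(i) gives
$$\|\phi*\nu\|_2\le\|\phi*\nu\|_\mu+Cn^{q/2-r}.$$
The upper bound follows from Lemma 4.5.

Since $\dim H_\Omega\le An^q+1$, some nonzero polynomial of degree at most $Cn$ is orthogonal to $H_\Omega$ in $L^2(\sigma)$. Normalizing it in $H^r$ gives the first lower bound.

Finally, for $L=Cn$ some cap $\mathcal B(e,1/L)$ contains no node. Put $u=u_L(e\cdot{})$ and $f=\Lambda^{-r}u$. Then $\Lambda^ru$ is orthogonal to every network $g$ with activation $\phi_0$. By (7),
$$1=\langle f-g,\Lambda^ru\rangle\le CL^{r-q/2}\|f-g\|_\infty.\qquad∎$$

**Proof of Theorem 2.1.** The target will be $\phi*u$, with $u$ concentrated on a cap of radius $1/L$. A network that ignores $u$ has error $L^{-r}$. A network that reproduces $u$ needs large coefficients, and these leave peaks of height $n^{-r}L^{q/2}$. The task is to show that the other nodes cannot cancel the peaks, however irregular the $a_l$ are. We use only the bounds on $|\Omega|$ and on the measure of caps.

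*Step 1: the target.* Put $L=n^{2r/(2r+q)}\in[1,n]$. By averaging over $e$, choose a cap $\mathcal B(e,2/L)$ containing at most $C(n/L)^q$ nodes. Let $u=u_L(e\cdot{})$ and $f=\phi*u$, so that $\|f\|_{H^r}\le\overline a$. After rescaling, it suffices to show that for $B\ge1$ and $\|g\|_\Omega\le B$,
$$\varepsilon:=\|f-g\|_\infty\ge cB^{-2r}L^{-r}.$$

Write $g=c_0+\phi*\omega$, where $\omega=\sum c_k\mu_k\delta_{x_k}$. Then $|\omega|(E)\le B\mu(E)^{1/2}$ for every set $E$. Since $u$ has mean zero, (7) gives
$$\Big|\int u\,d\omega-1\Big|=|\langle g-f,\phi^{-1}u\rangle|\le C\varepsilon L^r.$$
If the right side is at least $1/2$, we are done. So assume $\int u\,d\omega\ge1/2$.

*Step 2: a smoothing that commutes with $\phi$.* Put
$$K=K_0B^2,\qquad R=Kn,\qquad \alpha=L/R,$$
where $K_0\ge2$ is a large constant chosen below. Until it is chosen, the constants do not depend on it.

Write points as $(\sin\theta\,\xi,\cos\theta)$, where $\theta$ is the distance to $e$ and $\xi\in S^{q-1}$. Let $U$ average a function in $\xi$ over caps of radius $\alpha$ in $S^{q-1}$, with $\theta$ fixed. The harmonics of each degree on $S$ have a basis of products $G(\theta)Y(\xi)$, where $Y$ is a harmonic on $S^{q-1}$. The operator $U$ multiplies each such product by a scalar. Hence $U$ is self-adjoint and commutes with every $P_l$.

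Let $V$ be convolution with $\kappa_R$, and put $T=VU=UV$. This operator preserves positivity and integrals. It extends to measures by $\langle T\omega,\varphi\rangle=\int T\varphi\,d\omega$, that is,
$$T\delta_y(x)=U[\kappa_R(x\cdot{})](y).$$

Let $\omega_0$ and $\omega_1$ be the restrictions of $\omega$ to $\{\sin\theta<K/L\}$ and $\{\sin\theta\ge K/L\}$. The cap condition gives
$$\|\omega_0\|\le CB(K/L)^{q/2}. \tag{9}$$
Put $X=\|T\omega\|_2$ and $X_1=\|T\omega_1\|_2$.

*Step 3: $X\ge cK^{q/2}$.* The function $Vu$ depends only on $\theta$, so $Tu=Vu$. The difference $Vu-u$ is supported in $\mathcal B(e,2/L)$ and bounded by $CL^{q/2}L/R$. Thus
$$\Big|\int(Tu-u)\,d\omega\Big|\le CBL/R\le CB/K\le\frac14$$
for large $K_0$. It follows that $\langle T\omega,u\rangle\ge1/4$.

If $x\in\mathcal B(e,1/L)$ and $T\delta_y(x)\ne0$, then $y\in\mathcal B(e,2/L)$ and $d(x,y)\le1/R+2\alpha/L=3/R$. By the choice of $e$, the product $u\,T\omega$ vanishes outside a set of measure at most $C(n/L)^qR^{-q}=C(KL)^{-q}$. The Cauchy–Schwarz inequality gives
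$$\tfrac14\le CL^{q/2}(KL)^{-q/2}X,$$
which is the claim.

*Step 4: $X_1\le CBK^{1/2}$.* Let $\mu'$ be the restriction of $\mu$ to $\{\sin\theta\ge K/L\}$. Fix $x$, and consider the points $y$ of this region with $T\delta_y(x)\ne0$.

For these points $|\theta_x-\theta_y|\le1/R\le K/(2L)$, so $\frac12\le\sin\theta_x/\sin\theta_y\le\frac32$. In particular, if such a $y$ exists, then $\varrho:=\alpha\sin\theta_x\ge1/(2n)$.

On the latitude of $y$, the points within $1/R$ of $x$ have $\xi$-coordinates within $C/(R\sin\theta_x)$ of $\xi_x$. Therefore
$$T\delta_y(x)\le CR^q(R\varrho)^{-(q-1)}=CR\varrho^{-(q-1)}.$$
Moreover, all these $y$ satisfy $|\theta_y-\theta_x|\le1/n$ and
$$d(\xi_y,\xi_x)\le\alpha+C/(R\sin\theta_x)\le C\alpha.$$
They are thus covered by $C(n\varrho)^{q-1}$ caps of radius $1/n$, and have $\mu$-measure at most $C\varrho^{q-1}/n$. It follows that $T\mu'(x)\le CR/n=CK$.

By the Cauchy–Schwarz inequality,
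$$|T\omega_1|^2\le T\mu'\cdot\sum_kc_k^2\mu_kT\delta_{x_k}.$$
Integration gives $X_1^2\le CKB^2$.

*Step 5: positivity.* We test $g-f$ against $\psi=\Lambda^rT(T\omega_0)$. By (7) and (9),
$$\|\psi\|_1\le\|\Lambda^r\kappa_R\|_1\|\omega_0\|\le C(Kn)^rB(K/L)^{q/2}. \tag{10}$$
Because $\phi$ is positive, the operator $\mathcal A=\sum_la_l(1+l)^rP_l$ satisfies $\underline aI\le\mathcal A\le\overline aI$. It commutes with $T$, so
$$\langle\phi*\omega,\psi\rangle=\langle T\omega,\mathcal A(T\omega-T\omega_1)\rangle\ge\underline aX^2-\overline aXX_1.$$
The remaining terms satisfy
$$|\langle f,\psi\rangle|=|\langle Tu,\mathcal AT\omega_0\rangle|\le\overline a(X+X_1),\qquad |\langle c_0,\psi\rangle|=|c_0\,\omega_0(S)|\le CB^2.$$

Since $q\ge2$, Steps 3 and 4 give $X\ge cK_0B^2$ and $X_1/X\le CK_0^{-1/2}$. For a large fixed $K_0$ we conclude that
$$\langle g-f,\psi\rangle\ge\tfrac12\underline aX^2\ge cK^q.$$
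Combining this with (10) and $n^r=L^{r+q/2}$, we obtain
$$\varepsilon\ge cK^{q/2-r}B^{-1}n^{-r}L^{q/2}\ge cB^{q-1-2r}L^{-r}\ge cB^{-2r}L^{-r}.\qquad∎$$

**Proof of Corollary 2.1.** The quantity $E_\infty$ does not depend on the weights, so take $\mu_k=n^{-q}$. By separation, the last sentence of Theorem 2.1 applies.

Let $\|f\|_{H^r}\le1$, and let $g=c_0+\phi*\omega$ be a best uniform approximation to $f$. With $L=3n/\tau$, the functions $u_L(x_k\cdot{})$ have disjoint supports and are orthonormal. Using (7) and the zero mean of $u_L$,
$$n^{-q/2}\Big(\sum_k\mu_kc_k^2\Big)^{1/2}=\|u_L*\omega\|_2\le C\|u_L\|_1\|f\|_{H^r}+C\|\Lambda^ru_L\|_1\|g-f\|_2\le Cn^{-q/2}(1+n^rE_\infty).$$
Also $|c_0|\le\|g\|_\infty+C\|\omega\|$. Hence $E_\infty=E_B$ for $B=C(1+x)$, where $x=n^rE_\infty$. Now (3) gives $x(1+x)^{2r}\ge cn^{rq/(2r+q)}$, which implies the claim. ∎

**Proof of Theorem 2.2.** *Step 1: the nodes.* Let $\eta\in(0,1/2]$ be small. Until it is chosen, the constants do not depend on it. Put $N_0=\lceil(n/\eta)^q\rceil$.

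By [24], $S$ has a partition into cells $I_1,\dots,I_{N_0}$ of equal measure and diameter at most $CN_0^{-1/q}\le C\eta/n$. Fix any $x_k\in I_k$, and draw $x_k'\in I_k$ uniformly and independently. Let $\Omega_n^*$ consist of these $2N_0$ points, which are almost surely distinct. We use $\sigma_*$ and $\|\cdot\|_*$ as in Lemma 4.4.

The kernel $\sum_l\chi(l/3n)Z_l$ reproduces $\Pi_{3n}$. By Lemma 4.1, the oscillation of $p\in\Pi_{3n}$ on $I_k$ is at most
$$C\eta\int n^q(1+nd(x,y))^{-q-1}|p(y)|\,d\sigma(y)$$
for any $x\in I_k$. Young's inequality gives
$$\Big(\frac1{N_0}\sum_k(\operatorname{osc}_{I_k}p)^i\Big)^{1/i}\le C\eta\|p\|_i,\qquad i=1,2. \tag{11}$$

The weights are obtained as in [3]. Let $\mu^0$ be the uniform probability measure on $\Omega_n^*$. For small $\eta$, (11) implies
$$\Big|\int p\,d(\sigma-\mu^0)\Big|\le\tfrac13\|p\|_1\le\tfrac12\|p\|_{L^1(\mu^0)},\qquad p\in\Pi_{3n}.$$
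By the Hahn–Banach theorem, some measure $\mu$ with $\frac12\mu^0\le\mu\le\frac32\mu^0$ is exact on $\Pi_{3n}$. So $\Omega_n^*$ is an MZIS of degree $n$.

For continuous $h$, put $Jh(x)=h(x)-h(x_k)$ when $x\in I_k$. Then
$$\|Jh\|_*+\|h-Jh\|_2\le C\|h\|_\mu. \tag{12}$$

*Step 2: the high frequencies.* Choose $j_0$ with $n/2<2^{j_0}\le n$, and put
$$\psi_0=\sum_{j>j_0}\sum_l\frac{\chi_j(l)}{(1+l)^r}Z_l,\qquad\psi_1=\sum_{j>j_0}\sum_l\frac{w_l\chi_j(l)}{(1+l)^r}Z_l.$$
Let $\|\nu\|\le1$, and set $b=J(\psi_0*\nu)$ and $F=J(\psi_1*\nu)$.

Lemma 4.1 and $r>q$ give $|\psi_0(\cos\theta)|\le Cn^{q-r}(1+n\theta)^{-q-1}$. This majorant varies by a bounded factor over each cell, so
$$\|b\|_1+\|b\|_{L^1(\sigma_*)}\le Cn^{-r}. \tag{13}$$

Lemma 4.2 gives $\|\psi_1\|_\infty\le Cn^{q/2-r}$. Since $r-q/2>1$, Bernstein's inequality on each dyadic block shows that $\psi_1(x\cdot y)$ is Lipschitz in $y$ with constant $Cn^{1+q/2-r}$. Moving the mass of $\nu$ to a fixed net of mesh $n^{-1-q/2}$ therefore changes $F$ by at most $Cn^{-r}$ uniformly.

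Apply Lemma 4.4 to the functions $\pm cn^{r-q/2}J[\psi_1({}\cdot y)]$, with $y$ in the net. There are at most $N_0^{a}$ of them, with $a=a(q)$. With probability at least $1-1/N_0$ we obtain, simultaneously for all $\nu$,
$$\|F\|_2\le C\|F\|_*+Cn^{-r}\log^{3/2}(2n). \tag{14}$$
Fix nodes with this property.

For either activation let $h=\phi*\nu$ and $p=\sum_{j\le j_0}Q_jh\in\Pi_{2n}$. Since $\|p\|_2\le\|h\|_2$, (11) gives
$$\|Jp\|_2+\|Jp\|_*\le C\eta\|h\|_2. \tag{15}$$

*Step 3: the activation $\phi_\pm$.* Here $Jh=Jp+F$. Hence $\|F\|_*\le\|Jh\|_*+\|Jp\|_*$ and $h=(h-Jh)+Jp+F$. By (12), (14) and (15),
$$\|h\|_2\le C\|h\|_\mu+C\eta\|h\|_2+Cn^{-r}\log^{3/2}(2n). \tag{16}$$

*Step 4: the activation $\phi_+$.* Now $Jh=Jp+b+\frac12F$. Multiply by $F$ and integrate against $\sigma_*$. By (13) and $\sup|F|\le Cn^{q/2-r}$,
$$\tfrac12\|F\|_*^2\le\|F\|_*(\|Jh\|_*+\|Jp\|_*)+Cn^{q/2-2r}.$$
Together with (12), (14) and (15), this shows that $e=h-b=(h-Jh)+Jp+\frac12F$ satisfies
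$$\|e\|_2\le C\|h\|_\mu+C\eta\|h\|_2+Cn^{q/4-r}.$$
Apply Lemma 4.3 with $\delta=Cn^{-r}$. Since $r-q/4\ge2r^2/(2r+q)$, we get
$$\|h\|_2\le C\|h\|_\mu+C\eta\|h\|_2+Cn^{-\frac{2r^2}{2r+q}}. \tag{17}$$

Choose $\eta=\eta(q,r)$ so small that the middle terms of (16) and (17) are at most $\frac12\|h\|_2$. Lemma 4.5 then gives both assertions. ∎

**Proof of Proposition 3.1.** The first claim follows from $\|\cdot\|_\rho\le\|\cdot\|_\infty$.

For the second, let $\|f\|_{H^r}\le1$, and suppose $f$ has uniform distance $\varepsilon>0$ from $\{g:\|g\|_\Omega\le B\}$. By separation, some $\nu$ with $\|\nu\|=1$ satisfies $\int(f-g)\,d\nu\ge\varepsilon$ for all $g$ in this ball. Define $\rho\in\mathcal P$ by $\rho_X=|\nu|$ and $Y=f(X)$. The minimizer $g$ in $D(\rho,\lambda)$ has norm at most $B$. Therefore $\varepsilon\le\|f-g\|_\rho\le D^*(\lambda)$. ∎

**Proof of Theorem 3.1.** We have $t\|f_\lambda\|_\Omega^2\le D(\rho,\lambda)^2\le Ct$, so $|Y-f_\lambda(X)|\le C$. Both random variables in Lemma 4.6(iii) are therefore bounded by $Ct^{-1/2}$. By Lemma 4.6(ii), their second moments are at most $Cmt$.

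Since $mt\ge1/2$, Lemma 4.7 gives $\beta+\gamma\le C\sqrt t\log(4/\delta)$ with confidence $1-\delta$. Lemma 4.6(iii) and (6) give the error bound. Cases (i) and (ii) follow from Theorem 2.2 and Proposition 3.1. ∎

**Proof of Theorem 3.2.** Suppose that $D^*(\lambda)\le B\sqrt t$ with $B\ge1$. Proposition 3.1 and Theorem 2.1 give $n^{-2r^2/(2r+q)}\le CB^{2r+1}m^{-r/(2r+q)}$. Since $(2r+1)(2r+q)/(2r^2)<4$, it follows that
$$n\ge cB^{-4}m^{1/(2r)}. \tag{18}$$
This proves (i).

For (ii) we may assume that $m$ is large. Fix $f$ in the unit ball of $H^r$, take any marginal, and let $Y=f(X)$. Put $\varepsilon=\|f_\lambda-f\|_\rho$. In the notation of Lemma 4.6,
$$\mathbb E\beta^2\le Ct,\qquad \mathbb E\gamma^2\le C\varepsilon^2/(mt).$$
By Markov's inequality, with probability at least $3/4$,
$$\|f_{z,\lambda}-f_\lambda\|_\rho\le C\varepsilon/\sqrt{mt}\le\varepsilon/2.$$
This event meets the event in the hypothesis. Hence $\varepsilon\le2C_*\sqrt\lambda$ for every marginal.

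It remains to pass from this bias to the $K$-functional. Fix a marginal $\rho_X$ and a point $e$, and put
$$\rho_\vartheta=(1-\vartheta)\delta_e+\vartheta\rho_X,\qquad\Phi(\vartheta)=\min_{g\in H_\Omega}\Big(\int(f-g)^2d\rho_\vartheta+t\|g\|_\Omega^2\Big).$$
The constant network $g=f(e)$ shows that $\Phi(\vartheta)\le5M^2t$ for $\vartheta\le t$.

For $\vartheta\le1/2$ we have $\rho_{2\vartheta}\le2\rho_\vartheta$. Use the minimizer at $\vartheta$ as a competitor at $2\vartheta$. The bias bound for $\rho_\vartheta$ then gives
$$\Phi(2\vartheta)\le\Phi(\vartheta)+4C_*^2\lambda.$$
Start from a power of $2$ in $(t/2,t]$. After $O(\log m)$ doublings we reach $\Phi(1)\le Ct\log m$.

The quantity $D(\rho,\lambda)$ depends only on $f_\rho$ and $\rho_X$, and is at most $\sqrt{2\Phi(1)}$. Hence $D^*(\lambda)\le C\sqrt{t\log m}$. Now (18) with $B=C\sqrt{\log m}$ proves (ii). ∎
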